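# Linear-Quadratic Design After Input Selection: A Sharp Logarithmic Loss of Robustness to Additive Uncertainty

Claude

*Autonomous unpublished manuscript*

*Abstract*— This paper studies how much robustness is lost when the inputs selected for an uncertain network are driven by a linear-quadratic regulator (LQR) with weights $qI$ and $I$. We consider unstructured additive uncertainty in the state matrix $A$. Suppose that some feedback on the selected inputs tolerates uncertainty of norm $\sigma$, where $\|A\|\le\kappa\sigma$. For every large $\kappa$, we construct $n$-node networks in which one input achieves this margin, while LQR falls short by a factor $\frac1\pi\ln\kappa-O(\ln\ln\kappa)$. The loss occurs for every $q>0$ and every set of at most $\theta n$ inputs, where $\theta>0$ depends only on $\kappa$. We then prove that, for all sufficiently large $q$, the loss never exceeds $\frac1\pi\ln\kappa+\frac2\pi\ln\ln\kappa+6$, in any dimension and for any $\kappa\ge3$. For normal state matrices, the worst-case loss is asymptotically $\sqrt{(2/\pi)\ln\kappa}$. The guarantee with leading term $\frac1\pi\ln\kappa$ extends to observer-based control with large weights, measured against all linear time-invariant output feedback controllers.

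## I. INTRODUCTION

Robust control of a networked system involves two decisions: which nodes receive inputs, and which feedback drives them. Liu et al. [1] formulated the first as the search for a smallest input set that admits a robustly stabilizing controller. Their method selects inputs by a modal test, synthesizes a controller, and then checks its robustness. In their case study, every selected set is driven by the LQR with cost $\int_0^\infty(100\,x^Tx+u^Tu)\,dt$.

LQR ignores the uncertainty, so it need not deliver the margin that the selected inputs permit. This raises two questions. How much could a better controller improve on this design? Can the difference be recovered by retuning the weight or by selecting more inputs?

In this paper, we answer both questions for unstructured additive uncertainty and the cost $\int_0^\infty(q\,x^Tx+u^Tu)\,dt$. The answers depend on a bound $\kappa$ on the ratio of $\|A\|$ to the required margin. Our approach rests on two observations. First, each time scale costs LQR only a bounded amount relative to the best controller, and only about $\ln\kappa$ scales matter. Second, weakly actuated unstable modes can make these costs add up. We make the following contributions:

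- For every large $\kappa$, we construct networks in which one input achieves margin $\sigma$, but LQR loses a factor $\frac1\pi\ln\kappa-O(\ln\ln\kappa)$ for every $q$ and every set of at most $\theta(\kappa)n$ inputs. The destabilizing uncertainty is a real constant matrix (Theorem 1).
- We prove that LQR on the original inputs loses at most $\frac1\pi\ln\kappa+\frac2\pi\ln\ln\kappa+6$ once $q$ exceeds an explicit threshold (Theorem 2). Thus $\frac1\pi\ln\kappa$ is a sharp threshold in the worst case. Conceding slightly more margin requires no extra inputs, while conceding slightly less can require linearly many.
- For normal matrices, which include undirected networks, we show that the threshold is $\sqrt{(2/\pi)\ln\kappa}$ (Theorems 1 and 3).
- We extend the guarantee, for large $q$ and with the same optimal leading constant, to the observer-based architecture of [1] (Theorem 4).

The paper is organized as follows. Section II discusses related work, and Section III gives the model. Section IV constructs the worst-case networks, and Section V proves the matching guarantee. Section VI treats normal matrices and output feedback. Section VII concludes.

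## II. RELATED WORK

Minimal input selection has been studied for controllability [2], [3] and for reachability [4]. These works, like the formulation in [1], concern the existence of a suitable control. We study the inputs required by a fixed design method.

LQR has guaranteed gain and phase margins at the plant input [5], [6]. It can nevertheless be sensitive to parameter errors [7], and the linear-quadratic-Gaussian (LQG) controller has no universal margins [8]. The $H_\infty$ bounds for least-squares designs in [9], [10] concern estimation of the measured signal or, dually, disturbances entering through the actuators. In input selection, the uncertainty also acts on unactuated nodes. No absolute margin is then possible, so we compare with the best margin available on the same inputs.

For such uncertainty, Lyapunov arguments bound the LQR margin through the norm of the Riccati solution [11]; see [12] for discrete-time bounds of this type. In our notation, that argument gives a loss of order $\kappa$.

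The closest work in method is the inner-function treatment of $H_2$ control in [13] and the regret analysis of Sabag et al. [14]. The latter observes that LQR discards an anticausal term, and approximates that term by solving a Nehari problem. We use the same decomposition. Combining it with the Hankel singular value bound of [15] gives a loss of order $n$. We are not aware of an earlier dimension-free logarithmic bound or of matching examples.

The constant $1/\pi$ has the same origin as in Landau's bound on partial sums of bounded power series [16]. Lemma 4 below is a half-plane estimate of that classical kind.

## III. LINEAR SYSTEM MODEL AND STABILITY MARGINS

In this section, we define the two margins to be compared. Consider
$$\dot x=Ax+B_Su+\delta,\qquad \delta=\Delta x, \tag{1}$$
where $A\in\mathbb R^{n\times n}$ and $B_S$ consists of the columns of $B$ indexed by the input set $S$.

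We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_2$ for the $L^2$ norm, and $\|\cdot\|_\infty$ for the supremum norm on the imaginary axis. Frequency-domain $L^2$ norms use the measure $d\omega/2\pi$. The set of stable proper rational matrices is $RH_\infty$, and $^*$ denotes the conjugate transpose. Throughout,
$$\kappa\ge3,\qquad \ell=\ln\kappa .$$
Constants in $O(\cdot)$ are absolute unless stated otherwise.

For a Hurwitz matrix $F$, let $r(F)=\|(sI-F)^{-1}\|_\infty^{-1}$. By the small gain theorem [17], a stabilizing feedback $u=-Kx$ tolerates all $\Delta\in RH_\infty$ with $\|\Delta\|_\infty\le\sigma$ if and only if $r(A-B_SK)>\sigma$.

Let $s_{\min}$ denote the smallest singular value. For real $s_0>0$, a real constant $\Delta$ of norm $s_{\min}(s_0I-F)$ makes $s_0$ an eigenvalue of $F+\Delta$. Hence
$$r(F)\le s_{\min}(s_0I-F). \tag{2}$$

For a stabilizable pair $(A,B_S)$ and $q>0$, the LQR gain is $K_q=qB_S^TP$, where $P\succ0$ is the stabilizing solution of
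$$A^TP+PA+I-qPB_SB_S^TP=0. \tag{3}$$
Write $F_q=A-B_SK_q$.

*Definition 1:* The *optimal margin* and the *LQR margin* of $S$ are
$$\sigma^*(S)=\sup_{K\text{ stabilizing}}r(A-B_SK),\qquad \sigma_q(S)=r(F_q).$$
Both are zero if $(A,B_S)$ is not stabilizable.

We use two standard facts [5], [17]. First, among square-integrable nominal trajectories starting at $v$, the LQR trajectory minimizes $q\|x\|_2^2+\|u\|_2^2$, and the minimum is $q\,v^TPv$. Second, if $B_S$ is a single column $e$, the return difference identity gives
$$|\det(i\omega I-F_q)|^2=|\det(i\omega I-A)|^2\left(1+q\|(i\omega I-A)^{-1}e\|^2\right). \tag{4}$$

## IV. WORST-CASE NETWORKS

This section proves the lower bound. We first construct a single-input system and estimate both of its margins. We then embed it in a network in which a small fraction of additional inputs has little effect.

*Theorem 1:* There are absolute constants $c,\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $\sigma=2/\kappa$, and $\lambda=\ell/\pi-c\ln\ell$. There exist $\theta=\theta(\kappa)>0$ and, for infinitely many $n$, a matrix $A\in\mathbb R^{n\times n}$ with $\|A\|\le\kappa\sigma$ such that, for $B=I$:

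(a) $\sigma^*(\{n\})>\sigma$.

(b) For every $S$ with $|S|\le\theta n$ and every $q>0$, we have $\sigma_q(S)\le\sigma/\lambda$. Whenever $F_q$ is defined, some real constant $\Delta$ with $\|\Delta\|\le\sigma/\lambda$ makes $F_q+\Delta$ unstable.

The same statement holds with $A$ symmetric and $\lambda=\sqrt{2\ell/\pi}-1$.

All estimates in this section assume that $\kappa_0$ is sufficiently large.

### A. A Single-Input System

Let $h=1/\ln\ell$, and let $d$ be the largest odd integer not exceeding $(\ell-20\ln\ell)/h$. For $1\le j,k\le d$, define
$$a_j=\ell^{-2}e^{-jh},\qquad D=\operatorname{diag}(a_j),\qquad G_{jk}=\frac{\sqrt{a_ja_k}}{a_j+a_k}.$$
Define $\beta\in\mathbb R^d$ by the partial fraction expansion
$$\Theta(s)=\prod_{j=1}^d\frac{s+a_j}{s-a_j}=1+\sum_{j=1}^d\frac{a_j\beta_j}{s-a_j}. \tag{5}$$

The next lemma collects classical properties of Cauchy matrices. A proof is given in the appendix.

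*Lemma 1:* We have $G\succ0$ and $\operatorname{diag}(\beta)\,G\operatorname{diag}(\beta)=G^{-1}$. Moreover,
$$0<|\beta_j|\le2\ell^5,\qquad \|G\|\le g:=\frac\pi h\left(1+\frac1\ell\right).$$

Take $\mu=\ell$ for the general example and $\mu=0$ for the symmetric one. With $\mathbf 1$ the all-ones vector, set
$$J=(I+\mu\mathbf 1\mathbf 1^T)^{1/2},\qquad \tau=\left(1+\frac1\ell\right)\sigma\sqrt{\mu g^2+g/2},$$
$$A_1=J^{-1}DJ,\qquad b=\tau J^{-1}\beta,\qquad A_0=\begin{bmatrix}A_1&b\\ b^T&-1\end{bmatrix},\qquad e=\begin{bmatrix}0\\1\end{bmatrix}.$$

Since $d\le\ell\ln\ell$, we have $I\preceq J\preceq\ell^2I$ and $\|\beta\|\le\ell^6$. Also $\tau\le\sigma\ell$ and $a_d\ge\sigma\ell^{18}/2$. Therefore $\|A_1\|\le1$, $\|b\|\le1$, and $\|A_0\|\le2$. The function $\varphi(s)=(sI-A_1)^{-1}b$ satisfies
$$\|\varphi(i\omega)\|\le\tau\|\beta\|/a_d\le\eta:=2\ell^{-11}\qquad(\omega\in\mathbb R). \tag{6}$$

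### B. The Two Margins

*Lemma 2:* There is a stabilizing gain $K_0$ with $r(A_0-eK_0)>\sigma$.

*Proof:* Let $Y_1$ be the symmetric solution of
$$A_1Y_1+Y_1A_1^T=bb^T-(1+1/\ell)\sigma^2I .$$
Then $Z=JY_1J$ satisfies $DZ+ZD=\tau^2\beta\beta^T-(1+1/\ell)\sigma^2J^2$. Solving entrywise and using Lemma 1 gives
$$D^{1/2}ZD^{1/2}=\tau^2G^{-1}-(1+1/\ell)\sigma^2\left(\tfrac12I+\mu G\right).$$
This matrix is positive definite because $\tau^2/g=(1+1/\ell)^2\sigma^2(\frac12+\mu g)$. Hence $Y_1\succ0$, and
$$\|Y_1\|\le\operatorname{tr}Z\le\frac{\tau^2\|\beta\|^2}{2a_d}\le\sigma\ell^{-4}.$$

Choose $y_0$ large enough that
$$Y=\begin{bmatrix}Y_1&-b\\-b^T&y_0\end{bmatrix}\succ0 .$$
The leading $d\times d$ block of $A_0Y+YA_0^T+Y^2+\sigma^2I$ equals $Y_1^2-(\sigma^2/\ell)I$, which is negative definite. Let $K_0=te^TY^{-1}$ and $F=A_0-eK_0$. By the Schur complement, for large $t$,
$$FY+YF^T+Y^2+\sigma^2I\prec0 .$$
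Thus $F$ is Hurwitz. For $M=i\omega I-F$, the inequality $(M-Y)(M-Y)^*\succeq0$ gives
$$MM^*\succeq-FY-YF^T-Y^2\succ\sigma^2I .$$
The middle matrix does not depend on $\omega$, so $r(F)>\sigma$. ∎

Let $F_q^\circ$ be the LQR closed-loop matrix of $(A_0,e)$. Define the unit vector $v=(\mathbf 1^T/\sqrt d,\ 0)^T$ and the number
$$\lambda_0=\frac{\ell-1}{\ell+1}\sqrt{\frac{\mu d^2+d}{\mu g^2+g/2}} .$$
Since $d/g=\ell/\pi-O(\ln\ell)$, we have
$$\lambda_0\ge\ell/\pi-O(\ln\ell)\ \ \text{if }\mu=\ell,\qquad \lambda_0=\sqrt{2\ell/\pi}-o(1)\ \ \text{if }\mu=0. \tag{7}$$

*Lemma 3:* The matrix $A_0$ has a real positive eigenvalue. Furthermore, there is $s_0>0$, not an eigenvalue of $A_0$, such that
$$\|(s_0I-F_q^\circ)^{-1}v\|\ge\lambda_0/\sigma\qquad\text{for all }q>0 .$$

*Proof:* Let $m(s)=s+1-b^T\varphi(s)$. Then
$$\det(sI-A_0)=m(s)\prod_j(s-a_j),\qquad (sI-A_0)^{-1}e=\frac1{m(s)}\begin{bmatrix}\varphi(s)\\1\end{bmatrix}.$$
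By (6), $|m(s)-(s+1)|\le\eta|s+1|$ on the imaginary axis. The same holds on large semicircles. Comparing $\det(sI-A_0)$ with $(s+1)\prod_j(s-a_j)$ by Rouché's theorem shows that $A_0$ has exactly $d$ eigenvalues in the right half-plane. Since $d$ is odd, one of them is real.

Next, let $p=\sqrt{1+q}$ and
$$\Phi(s)=\frac{\det(sI-F_q^\circ)}{(s+p)\prod_j(s+a_j)} .$$
By (4) and (6),
$$|\Phi(i\omega)|^2=\frac{|m(i\omega)|^2+q(1+\|\varphi(i\omega)\|^2)}{\omega^2+1+q}\in[(1-\eta)^2,(1+\eta)^2].$$
Both $\Phi$ and $1/\Phi$ belong to $RH_\infty$, and $\Phi(\infty)=1$. The maximum principle gives $1-\eta\le\Phi(s)\le1+\eta$ for real $s\ge0$.

Write the state as $(J^{-1}\xi,z)$. The closed loop has the form
$$\dot\xi=D\xi+\tau\beta z,\qquad \dot z=-k_0z-\sum_jk_j\xi_j .$$
Dividing its characteristic polynomial by $\prod_j(s-a_j)$ yields
$$s+k_0+\sum_j\frac{\tau k_j\beta_j}{s-a_j}=(s+p)\Phi(s)\Theta(s).$$
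Comparing residues with (5) gives $\tau k_j=a_j(a_j+p)\Phi(a_j)$.

The initial state $v$ corresponds to $z=0$ and $\xi_j=\sqrt{(1+\mu d)/d}$ for all $j$. Hence, for $0<s<a_d$, the last coordinate of $(sI-F_q^\circ)^{-1}v$ has modulus
$$\frac{\sqrt{(1+\mu d)/d}}{\tau|\Theta(s)|}\sum_{j=1}^d\frac{a_j}{a_j-s}\,\frac{a_j+p}{s+p}\,\frac{\Phi(a_j)}{\Phi(s)}\ \ge\ \frac{\sqrt{\mu d^2+d}}{\tau|\Theta(s)|}\,\frac{1-\eta}{1+\eta}.$$
The function $\Theta$ does not depend on $q$, and $|\Theta(0)|=1$. Since $(1-\eta)/(1+\eta)>1-1/\ell$, every sufficiently small $s_0>0$ has the required properties. ∎

### C. Effect of Additional Inputs

We now spread each of the first $d$ states over many nodes.

*Proof of Theorem 1:* Let $n=dN+1$, and divide the first $dN$ nodes into $d$ blocks of size $N$. Let $\Psi:\mathbb R^{d+1}\to\mathbb R^n$ be the isometry that sends the $j$th coordinate vector to the normalized indicator of block $j$ for $j\le d$, and sends $e$ to $e_n$. Define
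$$A=\Psi A_0\Psi^T-(I-\Psi\Psi^T).$$
Then $\|A\|\le2=\kappa\sigma$, and $A$ is symmetric if $\mu=0$. The gain $K_0\Psi^T$ at node $n$ has margin $\min\{r(A_0-eK_0),1\}>\sigma$. This proves (a).

For (b), let $0<\epsilon\le\frac12$ and $|S|\le\epsilon^2N$. By the Cauchy–Schwarz inequality in each block,
$$\|\Psi^Ty\|\le\epsilon\|y\|\quad\text{for all }y\text{ supported on }S\setminus\{n\}. \tag{8}$$
In this proof, constants in $O(\cdot)$ may depend on $\kappa$, but not on $N$, $S$, $q$, or $\epsilon$.

*Case 1: $n\notin S$.* By Lemma 3, $A$ has a real unit left eigenvector $f$ in the range of $\Psi$, with an eigenvalue $s_1\in(0,2]$. Its restriction $f_S$ to $S$ has norm at most $\epsilon$. For any gain $K$,
$$(f-f_S)^T(s_1I-A+B_SK)=-f_S^T(s_1I-A).$$
The right side has norm at most $4\epsilon$, and $\|f-f_S\|\ge\frac12$. Therefore
$$s_{\min}(s_1I-A+B_SK)\le8\epsilon. \tag{9}$$

*Case 2: $n\in S$.* Regard controls as vectors in $\mathbb R^n$ supported on $S$, and use the Hilbert norm
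$$\|(x,u)\|_{(q)}^2=\frac{q\|x\|_2^2+\|u\|_2^2}{1+q}.$$
Let $(x,u)$ be the LQR trajectory of $(A,B_S)$ from $\Psi v$, with norm $I_S$. Let $(x^\circ,u^\circ)$ be the LQR trajectory of $(A_0,e)$ from $v$, with norm $I_0$. The trajectory $(\Psi x^\circ,u^\circ e_n)$ is admissible for $S$, so $I_S\le I_0$. Comparison with the fixed gain $K_0$ gives $I_0=O(1)$.

We show that $I_0\le I_S+O(\epsilon)$. Define $y$ by
$$\dot y=-y+u-u_ne_n,\qquad y(0)=0 .$$
Then $y$ is supported on $S\setminus\{n\}$ and $\|y\|_2\le\|u\|_2$. The functions $(I-\Psi\Psi^T)x$ and $(I-\Psi\Psi^T)y$ solve the same initial value problem, so they are equal. By (8), $\|y\|_2\le2\|x\|_2$. Combining the two bounds gives $\|y\|_2\le2I_S$, and hence $\|\Psi^Ty\|_2=O(\epsilon)$.

The function $\chi=\Psi^T(x-y)$ satisfies
$$\dot\chi=A_0\chi+eu_n+(A_0+I)\Psi^Ty,\qquad \chi(0)=v .$$
Let
$$\dot\zeta=(A_0-eK_0)\zeta+(A_0+I)\Psi^Ty,\qquad \zeta(0)=0,$$
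so that $\|\zeta\|_2=O(\epsilon)$. Then $(\chi-\zeta,\ u_n+K_0\zeta)$ is a trajectory of $(A_0,e)$ from $v$. It differs from $(\Psi^Tx,u_n)$ by $O(\epsilon)$ in $L^2$. This proves $I_0\le I_S+O(\epsilon)$.

The pair $(x,u)$ has minimum norm in the affine space of admissible trajectories. By orthogonality,
$$\|(x-\Psi x^\circ,\ u-u^\circ e_n)\|_{(q)}^2=I_0^2-I_S^2=O(\epsilon).$$

Evaluation of the Laplace transform at $s_0$ is bounded on $L^2$. If $q\ge1$, the transforms of $x$ and $\Psi x^\circ$ at $s_0$ therefore differ by $O(\sqrt\epsilon)$. If $q<1$, the transforms of the controls differ by $O(\sqrt\epsilon)$. The same conclusion for the states then follows from the state equation, since $\|(s_0I-A)^{-1}\|=O(1)$. By Lemma 3,
$$\|(s_0I-F_q)^{-1}\Psi v\|\ge\lambda_0/\sigma-O(\sqrt\epsilon). \tag{10}$$

Choose $\epsilon=\epsilon(\kappa)$ so small that (9) and (10) both give a smallest singular value at most $\sigma/(\lambda_0-\frac12)$. Set $\theta=\epsilon^2/(d+1)$, so that $\theta n\le\epsilon^2N$. Statement (b) follows from (2) and (7). ∎

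The symmetric example also shows why the final robustness check in [1] cannot be omitted. For $\mu=0$, an eigenvector $(\xi,z)$ of $A_0$ with eigenvalue $s$ satisfies $(s-a_j)\xi_j=b_jz$ and $(s+1)z=b^T\xi$. These equations force every entry to be nonzero and every eigenvalue to be simple. Thus each single node controls all modes of $A$ with eigenvalue at least $-\sqrt2\sigma$, and passes the modal test [1, Eq. (34)]. Yet (9) gives $\sigma^*(\{j\})\le8/\sqrt N$ for all $j\ne n$ and $N\ge4$.

## V. A MATCHING GUARANTEE FOR LQR

This section shows that the loss in Theorem 1 is the largest possible, up to $O(\ln\ln\kappa)$. Define
$$\Lambda(\kappa)=\frac1\pi\ln\kappa+\frac2\pi\ln\ln\kappa+6 .$$

*Theorem 2:* Let $\kappa\ge3$ and $\|A\|\le\kappa\sigma$. Suppose that a stabilizing gain $K_0$ has $r_0=r(A-B_SK_0)>\sigma>0$. Then $\sigma_q(S)\ge\sigma/\Lambda(\kappa)$ for every $q>0$ with
$$q\ge\frac{\sigma^2\|K_0\|^2}{r_0^2-\sigma^2}. \tag{11}$$

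For example, $\Lambda(10^6)<12.1$. The proof requires a normalization and two lemmas.

### A. Normalization

*Definition 2:* A pair $(A,B)$ is *normalized* if $\|A\|\le\kappa$ and there is $T=\begin{bmatrix}X\\W\end{bmatrix}\in RH_\infty$ with
$$(sI-A)X-BW=I,\qquad \|T\|_\infty\le1 .$$

A normalized pair is stabilizable by the Hautus test.

Under the hypotheses of Theorem 2, the pair $(A/\sigma,\sqrt q\,B_S/\sigma)$ is normalized. Indeed, take $X=(sI-(A-B_SK_0)/\sigma)^{-1}$ and $W=-K_0X/\sqrt q$. Then (11) gives
$$\|T\|_\infty\le\frac\sigma{r_0}\sqrt{1+\|K_0\|^2/q}\le1 .$$
The LQR closed-loop matrix of this pair with weight one is $F_q/\sigma$, whose resolvent has norm $\sigma/\sigma_q(S)$. It therefore suffices to study normalized pairs with weight one.

For such a pair, let $P$ solve (3), and define
$$K=B^TP,\qquad F=A-BK,\qquad R(s)=(sI-F)^{-1},$$
$$T_c=\begin{bmatrix}I\\-K\end{bmatrix}R,\qquad U=T_cB+\begin{bmatrix}0\\I\end{bmatrix},\qquad H=PRB .$$
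Let $\rho=\max\{1,\|T_c\|_\infty\}$. Since $R$ is a block of $T_c$, our goal is $\rho\le\Lambda(\kappa)$.

### B. The Loss per Time Scale

For $E\in RH_\infty$, define the Nehari distance
$$\operatorname{dist}(E)=\inf_{Q\in RH_\infty}\|E+Q^*\|_\infty .$$

*Lemma 4:* For $E\in RH_\infty$, $0<t_1<t_2$, and $\omega\in\mathbb R$,
$$\|E(t_1+i\omega)-E(t_2+i\omega)\|\le\frac{\operatorname{dist}(E)}\pi\left(\ln\frac{t_2}{t_1}+2\right).$$

*Proof:* Let $k(s)=(t_1-s)^{-1}-(t_2-s)^{-1}$, which is $O(|s|^{-2})$ at infinity. For every $Q\in RH_\infty$,
$$E(t_1+i\omega)-E(t_2+i\omega)=\frac1{2\pi}\int_{\mathbb R}(E+Q^*)(i\omega+i\nu)\,k(i\nu)\,d\nu .$$
This follows by closing the contour to the right for $E$ and to the left for $Q^*$. Moreover,
$$|k(i\nu)|\le\frac{t_2}{\max\{t_1,|\nu|\}\max\{t_2,|\nu|\}} .$$
The integral of this bound over $\mathbb R$ is $2(\ln(t_2/t_1)+2)$. ∎

Parts (a) and (b) of the next lemma are the standard decomposition [13], [14]. Parts (c) and (d) restrict the range of time scales that matter.

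*Lemma 5:* For a normalized pair:

(a) $U^*U=I$ and $T_c^*U=H$ on the imaginary axis. In particular, $\|RB\|_\infty\le1$.

(b) $\operatorname{dist}(H)\le1$ and $\rho\le1+\|H\|_\infty$.

(c) $\|T_c'\|_\infty\le\rho^2$, $\|U'\|_\infty\le\rho$, and $\|H'(s)\|\le2\rho^2$ for $\operatorname{Re}s\ge0$.

(d) $\|PB\|\le3\kappa$ and
$$(sI+A^T)H(s)=PB-R(s)B. \tag{12}$$
Consequently, $\|H(s)\|\le1$ for $\operatorname{Re}s\ge5\kappa$.

*Proof:* (a) The Riccati equation reads $F^TP+PF+I+K^TK=0$. Hence $T_c^*T_c=PR+R^*P$ on the axis, and
$$U^*T_c=B^T(PR+R^*P)-KR=H^*,\qquad U^*U=H^*B+(I-KRB)^*=I .$$
The matrix $RB$ is a block of $U$.

(b) Take $T$ from Definition 2 and let $Q=W+KX$. Then $(sI-F)X=I+BQ$, so $T=T_c+UQ$. It follows that
$$U^*T=H^*+Q,\qquad T_c=(I-UU^*)T+UH^* .$$
These identities give the two claims.

(c) We have $T_c'=-T_cR$ and $U'=-T_cRB$, which give the first two bounds. Differentiating $H=T_c^*U$ along the axis gives $\|H'\|_\infty\le2\rho^2$. The maximum principle extends this to the right half-plane.

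(d) For a real unit vector $v$, the functions
$$\hat x(s)=\frac{v+X(s)(A+\kappa I)v}{s+\kappa},\qquad \hat u(s)=\frac{W(s)(A+\kappa I)v}{s+\kappa}$$
satisfy $(sI-A)\hat x-B\hat u=v$. They are the transforms of a square-integrable trajectory from $v$. By optimality of LQR,
$$v^TPv\le\frac{(1+2\kappa)^2}{2\kappa}\le3\kappa .$$
Equation (3) then gives $\|PB\|^2\le1+6\kappa^2\le9\kappa^2$. It also gives $(sI+A^T)P=P(sI-F)-I$, which implies (12). Finally, $\|H(s)\|\le(3\kappa+1)/(4\kappa)\le1$ for $\operatorname{Re}s\ge5\kappa$. ∎

*Proof of Theorem 2:* Let $t_1=1/(2\rho^2)$ and $t_2=5\kappa$. Lemma 5 gives
$$\|H(i\omega)-H(t_1+i\omega)\|\le1,\qquad \|H(t_2+i\omega)\|\le1 .$$
Applying Lemma 4 between $t_1$ and $t_2$, and then Lemma 5(b), we obtain
$$\rho\le3+\frac{\ln(10\kappa\rho^2)+2}\pi\le\frac\ell\pi+\frac2\pi\ln\rho+4.4. \tag{13}$$
Since $\ln\rho\le0.37\rho$ and $\ell\ge1$, this implies $\rho\le7\ell$. Substituting back into (13) gives
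$$\rho\le\Lambda(\kappa)\quad\text{for every normalized pair}, \tag{14}$$
as required. ∎

## VI. ANALYSIS FOR DIFFERENT SYSTEM CLASSES

This section improves the guarantee for normal matrices and extends it to output feedback.

### A. Normal State Matrices

When $A$ is normal, different time scales occupy orthogonal subspaces, and their contributions add in squares. The resulting bound matches the symmetric case of Theorem 1.

*Theorem 3:* Under the hypotheses of Theorem 2, including (11), suppose that $AA^T=A^TA$. Then
$$\frac\sigma{\sigma_q(S)}\le\sqrt{\frac2\pi\ln\kappa}+O(\ln\ln\kappa).$$

*Proof:* Pass to the normalized pair. Since $\rho\le7\ell$, Lemmas 4 and 5 give
$$\|H(i\omega)-H(2\ell+i\omega)\|\le1+\frac{\ln(4\ell\rho^2)+2}\pi=O(\ln\ell). \tag{15}$$
Let $\Pi_-$ be the orthogonal spectral projector of $A^T$ for the eigenvalues with real part at most $-\ell$, and let $\Pi_+=I-\Pi_-$. Inverses below are taken on the corresponding ranges.

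By (12),
$$\Pi_-H=(sI+A^T)^{-1}\Pi_-PB-(sI+A^T)^{-1}\Pi_-RB .$$
The first term has all its poles in the open right half-plane. The second has norm at most $1/\ell$ on the axis. Hence $\operatorname{dist}(\Pi_-H)\le1/\ell$, and Lemma 4 between $2\ell$ and $5\kappa$ yields
$$\|\Pi_-H(2\ell+i\omega)\|=O(1). \tag{16}$$

If $\Pi_+=0$, then (15), (16), and Lemma 5(b) finish the proof. Otherwise, define
$$E(s)=((s+2\ell)I+A^T)^{-1}\Pi_+PB\in RH_\infty .$$
By (12),
$$\|\Pi_+H(2\ell+i\omega)-E(i\omega)\|\le1/\ell. \tag{17}$$
Shifting the argument to the right cannot increase the Nehari distance, because $H(s)+Q(s)^*$ is bounded and harmonic in the right half-plane. Thus $\operatorname{dist}(E)\le1+1/\ell$.

Fix $\omega$ and a complex unit vector $v$. In an orthonormal eigenbasis, $E(s+i\omega)v$ has coordinates $c_j/(s+z_j)$, where $\operatorname{Re}z_j\ge\ell$ and $|z_j-z_k|\le2\kappa$. With $\alpha=\min_j|z_j|\ge1$, we have $\alpha\le|z_j|\le3\kappa\alpha$. Set
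$$t_1=\alpha/\ell,\qquad t_2=3\kappa\alpha\ell,\qquad f(s)=\frac{t_2}{(s+t_2)\sqrt{s+t_1}} .$$
The function $f$ belongs to the Hardy space $H_2$. Splitting its integral at $t_1$ and $t_2$ gives
$$\|f\|_2^2\le\frac{\ln(t_2/t_1)+2}\pi=\frac\ell\pi+O(\ln\ell).$$
The triangle inequality gives $|f(z_j)|^2\ge(1+1/\ell)^{-3}/|z_j|$.

For $Q\in RH_\infty$, project the boundary function $(E+Q^*)(s+i\omega)\,v\,f(-s)$ onto $H_2$. The term containing $Q^*$ belongs to $H_2^\perp$, and so does $(f(-s)-f(z_j))/(s+z_j)$. The projection therefore has coordinates $c_jf(z_j)/(s+z_j)$. Taking norms and then the infimum over $Q$ gives
$$\sum_j\frac{|c_j|^2|f(z_j)|^2}{2\operatorname{Re}z_j}\le\operatorname{dist}(E)^2\|f\|_2^2 .$$
Since $\operatorname{Re}z_j\le|z_j|$, we conclude that
$$\|E(i\omega)v\|^2=\sum_j\frac{|c_j|^2}{|z_j|^2}\le2(1+1/\ell)^5\|f\|_2^2\le\frac{2\ell}\pi+O(\ln\ell).$$
Together with (15)–(17) and Lemma 5(b), this proves the theorem. ∎

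### B. Observer-Based Output Feedback

Suppose that only $y=Cx$ is measured. The margin of a proper real-rational, internally stabilizing controller $u=\mathcal K(s)y$ is $1/\|M\|_\infty$, where
$$M=(sI-A-B_S\mathcal KC)^{-1}$$
is the map from $\delta$ to $x$.

Let $L_q^T$ be the LQR gain of $(A^T,C^T)$ with weight $q$. The LQG controller with weight $q$ is the following instance of the architecture in [1]:
$$u=-K_q\hat x,\qquad \dot{\hat x}=A\hat x+B_Su+L_q(y-C\hat x).$$

*Theorem 4:* Let $\kappa\ge3$ and $\|A\|\le\kappa\sigma$. Suppose that some controller $\mathcal K$ as above has margin greater than $\sigma>0$. Then, for all sufficiently large $q$, the LQG controller has margin at least
$$\frac{\sigma}{\frac1\pi\ln\kappa+O(\ln\ln\kappa)} .$$

*Proof:* Replace $A,B_S,C,\mathcal K(s)$ by
$$A/\sigma,\qquad \sqrt q\,B_S/\sigma,\qquad \sqrt q\,C/\sigma,\qquad (\sigma/q)\mathcal K(\sigma s).$$
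This divides all margins by $\sigma$ and makes both LQG weights equal to one. Denote the new system by $(A,B,C)$.

Add a measurement disturbance $w$, and let $T$ be the map from $(\delta,w)$ to $(x,u)$ under the rescaled $\mathcal K$. Its $(1,1)$ block has norm less than one and does not depend on $q$. The other blocks are fixed stable functions multiplied by $q^{-1/2}$ or $q^{-1}$. Hence $\|T\|_\infty\le1$ for large $q$. The first block column and the first block row of $T$ then show that $(A,B)$ and $(A^T,C^T)$ are normalized.

Retain the notation of Section V. Let $\Sigma$ be the Riccati solution for $(A^T,C^T)$, and define
$$L=\Sigma C^T,\qquad R_o=(sI-A+LC)^{-1},\qquad T_o=R_o[\,I\ \ {-L}\,],$$
$$V=CT_o+[\,0\ \ I\,],\qquad H_o=CR_o\Sigma .$$
Transposing Lemma 5 gives $VV^*=I$, $VT_o^*=H_o$, $\|CR_o\|_\infty\le1$, $\|C\Sigma\|\le3\kappa$, and
$$H_o(s)(sI+A^T)=C\Sigma-CR_o(s). \tag{18}$$

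The LQG closed-loop map is $T_g=T_c[\,I\ \ 0\,]+UKT_o$. By the Youla parametrization [17, Ch. 12], every internally stabilizing controller has closed-loop map $T_g+UQV$ for some $Q\in RH_\infty$. Write $T$ in this form, and set
$$\mathcal N=VT_g^*U=CR_oH+H_oPB\in RH_\infty .$$
Then $U^*TV^*=\mathcal N^*+Q$. Consequently,
$$\operatorname{dist}(\mathcal N)\le1,\qquad \|T_g\|_\infty\le1+\|Q\|_\infty\le2+\|\mathcal N\|_\infty. \tag{19}$$

Let $\bar\rho=\max\{1,\|T_g\|_\infty,\|T_c\|_\infty,\|T_o\|_\infty\}$. The formula for $T_g$ gives $\|KT_o\|_\infty\le2\bar\rho$. Since $KR_o$ is a block of $KT_o$ and $(KT_o)'=-KR_oT_o$, we have $\|(KT_o)'\|_\infty\le2\bar\rho^2$. Lemma 5(c), its transpose, and the product rule now give
$$\|T_g'\|_\infty\le5\bar\rho^2,\qquad \|\mathcal N'\|_\infty\le7\bar\rho^2. \tag{20}$$

It remains to bound $\mathcal N$ far from the axis. Let $E(s)=C\Sigma(sI+A^T)^{-1}PB$. This function is analytic for $|s|>\kappa$, vanishes at infinity, and has norm at most $9\kappa$ for $|s|\ge2\kappa$. By (12) and (18),
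$$\mathcal N-E=-CR_o(sI+A^T)^{-1}RB .$$
Thus $\|\mathcal N(s)-E(s)\|\le1$ for $\operatorname{Re}s\ge2\kappa$. Lemma 4 then gives $\|E(t)-E(2t)\|\le3$ for real $t\ge4\kappa$. By Lemma 6 in the appendix,
$$\|\mathcal N(s)\|=O(1)\quad\text{for }\operatorname{Re}s\ge t_2:=4\kappa\lceil\log_2(12\kappa)\rceil^2 .$$

Apply Lemma 4 between $t_1=\bar\rho^{-2}$ and $t_2$. Using (19) and (20), we obtain
$$\|T_g\|_\infty\le\frac\ell\pi+\frac2\pi\ln\bar\rho+O(\ln\ell).$$
By (14), $\|T_c\|_\infty$ and $\|T_o\|_\infty$ are at most $\Lambda(\kappa)$. It follows first that $\bar\rho=O(\ell)$, and then that $\|T_g\|_\infty\le\ell/\pi+O(\ln\ell)$. The map from $\delta$ to $x$ is a block of $T_g$, which completes the proof. ∎

The constant $1/\pi$ in Theorem 4 is optimal. Take a network from Theorem 1 with $\theta n\ge1$, and let $S=\{n\}$ and $C=I$. In the original scaling, put $R=(sI-F_q)^{-1}$ and $R_o=(sI-A+L_q)^{-1}$. The LQG map from $\delta$ to $x$ is
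$$M=R\,[I-(sI-A)R_o]+R_o .$$
The transposed identity in Lemma 5(a) gives $\|R_o\|_\infty\le q^{-1/2}$. Evaluating at $s_0$ and using (10) yields $\liminf_{q\to\infty}\|M\|_\infty\ge\lambda/\sigma$.

## VII. CONCLUSIONS

In this paper, we determined how far linear-quadratic design with scalar weights can be improved under unstructured additive uncertainty. With the weight suitably chosen, the best controller improves the margin by a worst-case factor of $\frac1\pi\ln\kappa$ in general and $\sqrt{(2/\pi)\ln\kappa}$ for normal matrices, in both cases up to $O(\ln\ln\kappa)$. For fixed large $\kappa$, reducing the loss below these thresholds can force LQR to use a positive fraction of all nodes where one input would otherwise suffice. The general guarantee also holds for observer-based control with large weights.

We have not determined the exact second-order terms or the largest possible fraction $\theta(\kappa)$. The corresponding questions for the multiplicative and delay uncertainties of [1] are left for future work.

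## APPENDIX

*Proof of Lemma 1:* The matrix $G$ is the Gram matrix of the independent functions $\sqrt{a_j}e^{-a_jt}$ on $(0,\infty)$, so $G\succ0$.

Since $\Theta(-a_k)=0$, equation (5) gives $\sum_ja_j\beta_j/(a_k+a_j)=1$ for every $k$. Subtracting two of these identities yields
$$\sum_j\frac{a_j\beta_j}{(a_k+a_j)(a_j+a_m)}=0\qquad(k\ne m).$$
For $k=m$, the sum is $-\Theta'(-a_k)$. This equals $1/(a_k\beta_k)$, because $\Theta(-s)=1/\Theta(s)$. Hence $G\operatorname{diag}(\beta)G=\operatorname{diag}(\beta)^{-1}$, which is equivalent to the stated identity.

Computing the residues in (5) gives $|\beta_j|=2\prod_{k\ne j}\coth(|j-k|h/2)>0$. Since $\ln\coth(t/2)$ is decreasing and has integral $\pi^2/4$ over $(0,\infty)$,
$$|\beta_j|\le2e^{\pi^2/(2h)}\le2\ell^5 .$$

Finally, $G_{jk}=\frac12\operatorname{sech}((j-k)h/2)$. The Fourier transform of $\frac12\operatorname{sech}(t/2)$ is $\pi\operatorname{sech}(\pi\omega)$. Bounding the norm by the row sums and applying Poisson summation gives
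$$\|G\|\le\sum_{k\in\mathbb Z}\tfrac12\operatorname{sech}\frac{kh}2=\frac\pi h\sum_{m\in\mathbb Z}\operatorname{sech}\frac{2\pi^2m}h\le\frac\pi h\Big(1+4\sum_{m\ge1}\ell^{-2\pi^2m}\Big)\le g .$$
∎

*Lemma 6:* Let $E$ be a matrix function that is analytic for $|s|>\kappa$ and vanishes at infinity. Suppose that $\|E(s)\|\le9\kappa$ for $|s|\ge2\kappa$, and that $\|E(t)-E(2t)\|\le3$ for real $t\ge4\kappa$. Let $m=\lceil\log_2(12\kappa)\rceil$. Then $\|E(s)\|=O(1)$ for $|s|\ge4\kappa m^2$.

*Proof:* The function $\psi(z)=E(4\kappa/z)-E(8\kappa/z)$ is analytic on $|z|\le2$, is bounded there by $18\kappa$, and vanishes at zero. By Cauchy's estimates, its Taylor polynomial $\psi_m$ of degree $m$ satisfies
$$\|\psi(z)-\psi_m(z)\|\le18\kappa\,2^{-m}\le2\qquad(|z|\le1).$$
Thus $\|\psi_m\|\le5$ on $[0,1]$.

Bernstein's inequality [18, Ch. 4] states that a polynomial of degree at most $m$, bounded by one on $[-1,1]$, has modulus at most $(|w|+|w^2-1|^{1/2})^m$ at any $w\in\mathbb C$. Apply it to $u^*\psi_mv/5$ for unit vectors $u,v$, with $w=2z-1$. For $|z|\le m^{-2}$, this gives
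$$\|\psi(z)\|\le5(1+5/m)^m+2\le c_1:=5\exp(5)+2 .$$
By the Schwarz lemma, $\|\psi(z)\|\le c_1m^2|z|$ on the same disc. For $|s|\ge4\kappa m^2$, the telescoping series
$$E(s)=\sum_{k\ge0}\psi(2^{-k}\,4\kappa/s)$$
therefore has norm at most $2c_1$. ∎
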